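\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{CurvGDA: Adaptive Gradient Descent Ascent Methods\\ that Learn the Dual Curvature in Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic nonconvex-strongly-concave minimax problems with condition number $\kappa$ and variance $\sigma^2$ have worst-case complexity of order $\kappa\sigma^2\epsilon^{-4}$, or $\kappa^{3/2}\sigma\epsilon^{-3}$ with variance reduction. We show that an adaptive matrix for the maximizing player can replace these coefficients by smaller, affine-invariant ones. Let $H(x)$ be an unknown matrix lower bound on the dual curvature, which may move with $x$. Our single-loop method CurvGDA uses one sample per iteration and has leading complexity $O(\sigma_H^2\epsilon^{-4})$, where the dual noise covariance $\Sigma_y$ enters $\sigma_H^2$ only through $\tr(H(x)^{-1}\Sigma_y)$. For constant $H$, a variance-reduced version has leading complexity $O(\kappa_H\sigma_H\epsilon^{-3})$, where $\kappa_H$ is the condition number in the metric $H$. Not knowing a constant $H$ costs only an additive term proportional to $\epsilon^{-2}d\log\kappa$, where $d$ is the dual dimension. These leading terms never exceed the worst-case ones and can be smaller by factors up to $\kappa$ and $\kappa^{3/2}$. We prove matching lower bounds for all randomized algorithms, including those that know $H$, for every curvature and noise covariance of at least logarithmic effective rank.
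\end{abstract}

\section{Introduction}

This paper studies the stochastic minimax problem
\begin{equation}\label{eq:prob}
\min_{x\in\X}\max_{y\in\Y}\ f(x,y)=\E_{\xi}[f(x,y;\xi)].
\end{equation}
The set $\X\subseteq\R^{d_1}$ is closed and convex, and $\Y\subset\R^{d}$ is compact and convex. The function $f$ is $\ell$-weakly convex in $x$ and $\mu$-strongly concave in $y$. Complexity is usually expressed through the gradient variance $\sigma^2$ and the condition number $\kappa=L_f/\mu$, where $L_f$ is the Lipschitz constant of $\nabla f$. One may always take $\ell=L_f$.

The resulting coefficient $\kappa\sigma^2$ treats all noise as if it lay in the flattest dual direction. Suppose that $f(x,\cdot)$ is strongly concave with respect to a matrix $H(x)\succeq\mu I$, and let $\Sigma_x,\Sigma_y$ be the covariances of the two stochastic partial gradients. A finer quantity is
\begin{equation}\label{eq:sigmaH}
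\sigma_H^2=\sup_{x,y}\Big\{\tr\Sigma_x(x,y)+\ell\,\tr\big(H(x)^{-1}\Sigma_y(x,y)\big)\Big\}\ \le\ \kappa\sigma^2 .
\end{equation}
Two examples show how large the gap can be.

\textbf{1) Policy Evaluation.} In the formulation of \citet{wai2019}, the sample objective is $\delta\phi^\top y-\frac12(\phi^\top y)^2$. Here $\delta$ is the temporal-difference error and $\phi$ is the gradient of the value network, so both depend on $x$. The curvature is $H(x)=\E[\phi\phi^\top]$, and the dual gradient is $(\delta-\phi^\top y)\phi$. If $|\delta-\phi^\top y|\le c$, then $\tr(H(x)^{-1}\Sigma_y)\le c^2d$, however close $H(x)$ is to being singular.

\textbf{2) A Rotating Flat Direction.} Let $-\nabla^2_{yy}f=H(x)$ have one eigenvalue $\mu$ and $d-1$ eigenvalues of order $L_f$, and let the dual noise be isotropic. Then $\sigma_H^2=O(\sigma^2(1+\kappa/d))$. The noise covariance gives no information about the flat direction. If that direction takes every orientation as $x$ varies, then no constant curvature bound is better than $\mu I$.

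\begin{table}[t]
\centering\small
\caption{Leading terms of gradient complexity for Problem \eqref{eq:prob}. The lower half uses smoothness of the samples. SAPD+, SPDE and our methods measure stationarity by the Moreau envelope. Corollary \ref{cor:gm} converts our bounds to the gradient mapping. One always has $\sigma_H^2\le\kappa\sigma^2$ and $\kappa_H\le\kappa+2$.}
\label{tab:1}
\begin{tabular}{l|l|l|l}
\hline
\textbf{Algorithm}&\textbf{Reference}&\textbf{Dual learning rate}&\textbf{Leading term}\\\hline
SGDA&\citet{lin2020}&scalar&$\kappa^3\epsilon^{-4}$\\
AdaGDA&\citet{huang2023}&adaptive scalar&$\kappa^4\epsilon^{-4}$\\
SAPD+&\citet{sapd}&scalar&$\kappa\sigma^2\epsilon^{-4}$\\
SPDE&\citet{spde}&scalar&$\kappa\sigma^2\epsilon^{-4}$\\
CurvGDA&Theorem \ref{th:1}&adaptive matrix&$\sigma_H^2\epsilon^{-4}$\\\hline
SREDA&\citet{luo2020}&scalar&$\kappa^3\epsilon^{-3}$\\
VR-AdaGDA&\citet{huang2023}&adaptive scalar&$\kappa^{4.5}\epsilon^{-3}$, or $\kappa^3\epsilon^{-3}$ with batches\\
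VR-SPDE&\citet{spde}&scalar&$\kappa^{3/2}\sigma\epsilon^{-3}$\\
VR-CurvGDA&Theorem \ref{th:2}&adaptive matrix&$\kappa_H\sigma_H\epsilon^{-3}$\\\hline
\end{tabular}
\end{table}

\citet{huang2023} asked for faster gradient descent ascent (GDA) methods in which both players use adaptive learning rates. Their AdaGDA framework allows a general matrix for $x$, but its analysis takes the matrix for $y$ to be a multiple of the identity. They observe that their best rate only equals that of a non-adaptive method, and they expect gains from adaptivity only in special cases such as sparse gradients. The worst-case dependence on $\kappa$ has since been settled for zero-respecting methods \citep{zwy2026,zhou2026}, and non-adaptive methods attain it. This leaves the following question.

\begin{center}
\fbox{\parbox{0.88\textwidth}{\textbf{Can an adaptive matrix learn the curvature of the maximizing player from stochastic gradients, and make GDA as fast as if that curvature were known?}}}
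\end{center}

We prove that it can, up to lower-order terms. There are three contributions.
\begin{itemize}
\item[(1)] We introduce an adaptive matrix that adds outer products of gradient differences and \emph{subtracts} outer products of the momentum. It can be diagonal, block diagonal or full. It satisfies a deterministic tracking inequality simultaneously for all slowly moving metrics in which the gradient differences are bounded (Lemma \ref{lem:track}).
\item[(2)] We use this matrix in two single-loop methods with batch size one, and obtain the rates in Table \ref{tab:1}. The leading terms contain no dimension or logarithmic factor beyond what $\sigma_H$ and $\kappa_H$ contain. The minimizing player may use any bounded, uniformly positive definite adaptive matrices. CurvGDA follows a moving curvature $H(x)$, which no fixed preconditioner can represent.
\item[(3)] We show that both leading terms are optimal among all randomized algorithms. The lower bound holds separately for each curvature and dual noise covariance of at least logarithmic effective rank, and its instances have individually smooth samples.
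\end{itemize}

The methods need scalar bounds on the problem constants, but never $H$ or $\Sigma_y$. In addition to the usual assumptions, we require bounded differences of dual stochastic gradients. This bound enters only the lower-order terms, which we do not claim are optimal.

\section{Related Works}

\subsection{Minimax Optimization Methods}
Early guarantees for Problem \eqref{eq:prob} are due to \citet{lin2020} and \citet{luo2020}. SAPD+ \citep{sapd} reaches $O(\kappa\epsilon^{-4})$. The single-loop methods of \citet{spde} reach $O(\kappa\epsilon^{-4})$ and $O(\kappa^{3/2}\epsilon^{-3})$. \citet{zwy2026} prove matching lower bounds for zero-respecting algorithms and leave general randomized algorithms open. \citet{zhou2026} independently proves the bounded-variance bound.

We take the moving proximal center from smoothed GDA \citep{zhang2020,yang2022faster}. Our variance-reduced estimator combines STORM \citep{storm} with the reference-point correction of SVRG \citep{svrg}. Our lower bound is a chain in the style of \citet{arjevani2023}. Each link is hidden in many weakly biased signs, a device that \citet{peng2026} introduced for finite-sum minimization. We send all these signs through one reusable dual variable with a prescribed geometry.

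\subsection{Adaptive Gradient Methods}
Adaptive minimax methods after AdaGDA mainly aim to remove step-size tuning \citep{yang2022nest,tiada,zhai2026}. For deterministic strongly convex minimization, \citet{kunstner2023} compete with the best diagonal preconditioner up to a factor of order the square root of the dimension, and \citet{gao2024} match the best preconditioner asymptotically. Full-matrix online methods adapt to the second moments of the gradients \citep{hazan2007,duchi2011,mhammedi2020}, and \citet{khodak2019} learn a metric across tasks. The quantity $\tr(H^{-1}\Sigma)$ is classical in the asymptotics of averaged stochastic approximation \citep{polyak1992}. We assume no continuity of the Hessian, and our bounds are non-asymptotic.

Our matrix update is a relative of the rule of \citet{kesten1958}, which adjusts a scalar step according to the agreement of successive gradients. Its analysis uses the trace-minus-log-determinant potential of \citet{byrd1989} and optimistic gradient predictions \citep{rakhlin2013}.

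\subsection{Notations}
Write $\Z=\X\times\Y$, $F(x)=\max_{y\in\Y}f(x,y)$ and $\|v\|_B^2=v^\top Bv$. Let $y^*(x)$ be the maximizer, and let $\Pi_\X$ be Euclidean projection. Fix a partition of the dual coordinates into blocks $i\ge1$, and call the primal coordinates block $0$. A superscript selects a block. One dual block gives a full matrix, and $d$ blocks give coordinate-wise learning rates. The letters $c,C$ denote positive absolute constants, and $K=2^{11}$. Constants are not optimized.

\section{Curvature-Learning Gradient Descent Ascent Methods}

For $z=(x,y)$, put
\[
G(z;\xi)=\big(\nabla_xf(z;\xi)+2\ell x,\ -\nabla_yf(z;\xi)\big),\qquad G(z)=\E\,G(z;\xi).
\]
Then $G(z)-2\ell(x_t,0)$ is the descent-ascent field of $f(x,y)+\ell\|x-x_t\|^2$. Both methods keep a slowly moving center $x_t$, and a point $z_t=(\hat x_t,\hat y_t)$ that follows the saddle point of this function.

\subsection{CurvGDA Algorithm}
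The state includes an average $a_t$ of past points, a momentum $p_t$, and a matrix $B_t^i$ for each dual block. Define the strictly convex regularizer
\[
\psi_t(m)=\frac{\ell}{2K\alpha}\|m^0\|^2+\frac1{2\eta}\sum_{i\ge1}\big(\Gamma^i-\log(1+\Gamma^i)\big),
\qquad \Gamma^i=\sqrt{1+4\eta\|m^i\|^2_{B_t^i}} .
\]
Its gradient in a dual block is $2B_t^im^i/(1+\Gamma^i)$. The gradient estimate at time $t$ has the form $\bar g_t+n_t$, where the prediction $\bar g_t$ is known before $z_t$ is chosen. We first compute
\begin{gather}
z_t=\arg\min_{z\in\Z}\big\{\ip{\bar g_t-p_t}{z}+\psi_t(z-a_t)\big\},\label{eq:z}\\
m_t=z_t-a_t,\qquad w_t=\nabla\psi_t(m_t),\qquad a_{t+1}=a_t+\alpha m_t .\label{eq:w}
\end{gather}
After observing the correction $n_t$, we set
\begin{gather}
s_t=w_t-n_t,\qquad p_{t+1}=(1-\alpha)s_t,\label{eq:s}\\
B_{t+1}^i=\exp(-\theta)\Big[B_t^i+\eta\big(1+2\eta\ip{w_t^i}{m_t^i}\big)n_t^i(n_t^i)^\top-\eta\alpha\,s_t^i(s_t^i)^\top\Big].\label{eq:B}
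\end{gather}

\begin{algorithm}[h]
\caption{CurvGDA Algorithm}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, scalars $\epsilon,\ell,\mu,\alpha,\eta,\theta$, and $(x_1,y_1)\in\Z$. Set $\gamma=\alpha/(8\ell)$.
\STATE \textbf{Initialize:} $z_0=a_1=(x_1,y_1)$, $p_1=0$, $B_1^i=\frac{\mu}{K\alpha}I$, and $b_1=G(z_0;\xi_0)$.
\FOR{$t=1,\dots,T$}
\STATE Set $\bar g_t=b_t-2\ell(x_t,0)$ and apply \eqref{eq:z} and \eqref{eq:w}.
\STATE Draw $\xi_t$. Set $b_{t+1}=G(z_t;\xi_t)$ and $n_t=b_{t+1}-b_t$.
\STATE Apply \eqref{eq:s} and \eqref{eq:B}.
\STATE Set $v_t=2\ell(x_t-\hat x_t)$ and choose a primal adaptive matrix $A_t$.
\STATE Set $x_{t+1}=x_t-\gamma A_t^{-1}v_t/\max\{1,\|v_t\|/\epsilon\}$.
\ENDFOR
\STATE \textbf{Output:} $(x_\zeta,z_\zeta)$, with $\zeta$ uniform on $\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

The subtracted term in \eqref{eq:B} is what detects curvature. Away from the boundary, $-s_t$ is a discounted sum of past gradients. In a direction where these gradients are noise, $\alpha s_ts_t^\top$ is comparable to their covariance. In a flat direction where the iterate lags, they have a persistent sign. The subtracted term then grows and the learning rate increases. Lemma \ref{lem:track} shows that $B_t^i$ always stays positive definite. The factor $\exp(-\theta)$ lets the matrix forget when the curvature moves.

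Step \eqref{eq:z} is a convex problem that uses no further gradients. Its primal part is a Euclidean projection. With coordinate blocks and a box $\Y$, its dual part splits into $d$ scalar problems.

\subsection{VR-CurvGDA Algorithm}
The second method applies STORM at the average $a_t$. This choice matters because $a_{t+1}-a_t=\alpha m_t$ is a small multiple of $m_t$ in every norm, including the unknown one.

\begin{algorithm}[h]
\caption{VR-CurvGDA Algorithm}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} as in Algorithm \ref{alg:1} with $\theta=0$, and $\beta\in(0,1]$. Set $\beta_t=\max\{\beta,1/(t+1)\}$.
\STATE Run Algorithm \ref{alg:1}, replacing its line 5 as follows. Draw $\xi_t$ and set
\STATE \quad $n_t=G(z_t;\xi_t)-G(a_t;\xi_t)$,
\STATE \quad $b_{t+1}=G(a_{t+1};\xi_t)+(1-\beta_t)\big(b_t-G(a_t;\xi_t)\big)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
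This section states the results. The Appendix contains all proofs.

\subsection{Assumptions}

\begin{assumption}\label{as:1}
The function $f$ is continuously differentiable, $f(\cdot,y)+\frac\ell2\|\cdot\|^2$ is convex for each $y$, and $F^*=\inf_\X F>-\infty$.
\end{assumption}

\begin{assumption}\label{as:2}
For each $x\in\X$ there is a block-diagonal matrix $H(x)\succeq\mu I$ such that $f(x,\cdot)+\frac12\|\cdot\|_{H(x)}^2$ is concave. For some $M\ge0$ and all $x,x'\in\X$,
\[
H(x')\preceq\exp(M\|x-x'\|)\,H(x).
\]
\end{assumption}

Every $\mu$-strongly concave problem satisfies this with $H=\mu I$ and $M=0$. The theorems hold for every valid choice of $H$, so one may use the best. Define the norms
\[
\|(v,v')\|_x^2=\ell\|v\|^2+\|v'\|^2_{H(x)},\qquad
\|(g,g')\|_{x,*}^2=\|g\|^2/\ell+\|g'\|^2_{H(x)^{-1}},
\]
and let $\Omega_H=\sup_x\log\det(H(x)/\mu)$. If $H(x)\preceq L_fI$, which is automatic when $\Y$ has interior, then $\Omega_H\le d\log\kappa$.

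\begin{assumption}\label{as:3}
The samples are independent and the stochastic gradients are unbiased. The noise $\Xi(z;\xi)=G(z;\xi)-G(z)$ satisfies $\E\|\Xi(z;\xi)\|^2_{x,*}\le\sigma_H^2/\ell$ for each $z=(x,y)\in\Z$, as in \eqref{eq:sigmaH}.
\end{assumption}

\begin{assumption}\label{as:4}
Each $A_t$ is symmetric, is determined by $\xi_0,\dots,\xi_t$, and satisfies $I\preceq A_t\preceq\rho I$.
\end{assumption}

\begin{assumption}\label{as:5}
There are $\kappa_H\ge1$ and $\Lambda>0$ such that, for all $x\in\X$, $z,z'\in\Z$, samples $\xi,\xi'$ and dual blocks $i$,
\begin{gather}
\|G(z)-G(z')\|_{x,*}\le\kappa_H\|z-z'\|_x,\nonumber\\
\|G^i(z;\xi)-G^i(z';\xi')\|^2_{H^i(x)^{-1}}\le\Lambda.\label{eq:Lambda}
\end{gather}
\end{assumption}

The variance is measured in the metric at the query point. In contrast, $\kappa_H$ and $\Lambda$ are worst cases over all the metrics $H(x)$.

\subsection{Convergence Metrics}
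Let $u(x)=(x^*,y^*(x^*))$ be the saddle point of $f(x',y)+\ell\|x'-x\|^2$ over $(x',y)\in\Z$. We use the Moreau envelope \citep{davis2019}
\[
\Phi(x)=\min_{x'\in\X}\big\{F(x')+\ell\|x'-x\|^2\big\},\qquad \nabla\Phi(x)=2\ell(x-x^*).
\]
We also use the gradient mapping $\mathcal G(x)=\ell\big(x-\Pi_\X(x-\nabla F(x)/\ell)\big)$, which equals $\nabla F(x)$ when $\X=\R^{d_1}$. The initial gap is
\[
\Delta=F(x_1)-F^*+F(\bar x)-f(\bar x,y_1),
\]
where $\bar x=x_1$ if $M=0$, and $\bar x$ is the proximal point $x_1^*$ if $M>0$.

\subsection{Convergence Analysis of the CurvGDA Algorithm}

\begin{theorem}\label{th:1}
Let Assumptions \ref{as:1}--\ref{as:5} hold and let $M\epsilon\le\ell$. Run Algorithm \ref{alg:1} with
\[
\frac1\alpha=2^{20}\Big(\kappa_H^2+\frac{\sigma_H^2}{\epsilon^2}+\frac{d\Lambda M}{\epsilon}\Big),\qquad
\eta=\frac1{K\Lambda},\qquad \theta=\frac{\alpha M\epsilon}{4\ell},\qquad
T\ge\frac{\ell}{\epsilon^2}\Big(\frac\Delta\alpha+\Lambda\Omega_H\Big).
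\]
Then $\E\|\nabla\Phi(x_\zeta)\|\le C\rho\epsilon$. For constant $\rho$, the gradient complexity is therefore
\begin{equation}\label{eq:T1}
O\Big(\frac{\ell\Delta\sigma_H^2}{\epsilon^4}+\frac{\ell\Delta\,d\Lambda M}{\epsilon^3}+\frac{\ell\Delta\kappa_H^2+\ell\Lambda\Omega_H}{\epsilon^2}\Big).
\end{equation}
\end{theorem}

\begin{remark}
For $H=\mu I$ we have $M=\Omega_H=0$, and the leading term is the worst-case rate $L_f\Delta\kappa\sigma^2\epsilon^{-4}$. With one dual block, $\sigma_H$, $\kappa_H$, $\Lambda$ and $M$ are unchanged by any invertible linear change of the dual variable. A poor choice of dual coordinates thus affects \eqref{eq:T1} only through the logarithm $\Omega_H$. In Example 1, if $\phi$ is $L_\phi$-Lipschitz in $x$, one may take $M=2L_\phi/\sqrt\mu$. The leading term is then independent of $\mu$, although the lower-order terms depend on it polynomially.
\end{remark}

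\subsection{Convergence Analysis of the VR-CurvGDA Algorithm}
In \eqref{eq:T1}, following a moving metric already costs order $\epsilon^{-3}$. For variance reduction we therefore take $H$ constant, and replace Assumption \ref{as:5} by the following.

\begin{assumption}\label{as:6}
We have $M=0$ and $\E\|G(z;\xi)-G(z';\xi)\|^2_{x,*}\le\kappa_H^2\|z-z'\|_x^2$ for all $z,z'\in\Z$, with $\kappa_H\ge1$. The bound \eqref{eq:Lambda} holds for $\xi=\xi'$.
\end{assumption}

Compact domains and individually smooth samples, as assumed by \citet{huang2023}, imply both bounds.

\begin{theorem}\label{th:2}
Let Assumptions \ref{as:1}--\ref{as:4} and \ref{as:6} hold. Run Algorithm \ref{alg:2} with $\eta=1/(K\Lambda)$ and
\[
\frac1\alpha=2^{20}\Big(\kappa_H^2+\frac{\kappa_H\sigma_H}{\epsilon}\Big),\qquad
\beta=K\kappa_H^2\alpha^2,\qquad
T\ge\frac{\ell\Delta/\alpha+\ell\Lambda\Omega_H+\sigma_H^2\log(3/\beta)}{\epsilon^2}.
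\]
Then $\E\|\nabla\Phi(x_\zeta)\|\le C\rho\epsilon$. For constant $\rho$, the gradient complexity is therefore
\[
O\Big(\frac{\ell\Delta\kappa_H\sigma_H}{\epsilon^3}+\frac{\ell\Delta\kappa_H^2+\ell\Lambda\Omega_H+\sigma_H^2\log(3/\beta)}{\epsilon^2}\Big).
\]
\end{theorem}

\begin{remark}
Let $\ell=L_f$ be the mean-square Lipschitz constant of the sample gradients. Every $H\succeq\mu I$ has $\kappa_H\le\kappa+2$ and $\sigma_H\le\sqrt\kappa\,\sigma$. The leading term is thus at most of order $L_f\Delta\kappa^{3/2}\sigma\epsilon^{-3}$. With one dual block, this also holds with the values that $L_f$, $\kappa$ and $\sigma$ take after any linear change of the dual variable. The algorithm is not given that change.
\end{remark}

\begin{corollary}\label{cor:gm}
In either theorem, a second run of $\tilde O(\epsilon^{-2})$ iterations returns $\hat x\in\X$ with $\E\|\mathcal G(\hat x)\|\le C\rho\epsilon$. Here $\epsilon\le1$, and the hidden factor is polynomial in $\kappa_H$, $\sigma_H$, $d\Lambda M$ and $\ell\Lambda\Omega_H$, up to a logarithm.
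\end{corollary}

\subsection{Lower Complexity Bounds}
In each round, an algorithm selects at most three points of $\Z$ and receives their gradients for one fresh sample. Its queries and its output may depend in any way on earlier answers and on private randomness. Both of our methods are of this form.

\begin{theorem}\label{th:3}
Fix $\ell,\Delta>0$, $k\ge1$, and $d\times d$ matrices $H\succ0$ and $\Sigma\succeq0$ with $\Sigma\ne0$. Put
\[
\tau=\tr(H^{-1}\Sigma),\qquad \deff=\frac{\tau}{\|H^{-1/2}\Sigma H^{-1/2}\|},\qquad
T^*=\ell\Delta\min\Big\{\frac{\ell\tau}{\epsilon^4},\frac{k\sqrt{\ell\tau}}{\epsilon^3}\Big\}.
\]
Suppose that $\epsilon^2\le c\ell\min\{\tau,\Delta^2/\tau\}$ and $\deff\ge C\log(2+T^*)$. There is a finite family of instances, on common compact domains and with one dual block, with the following properties.
\begin{itemize}
\item[(a)] Assumption \ref{as:1} holds, the initial gap is at most $\Delta$, and $\nabla_{yy}^2f(z;\xi)=-H$.
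\item[(b)] The noise satisfies $\Sigma_y\preceq\Sigma$ and $\tr\Sigma_x\le C\ell\tau/\deff$, and $\Lambda\le64\tau$.
\item[(c)] From $\|\cdot\|_x$ to $\|\cdot\|_{x,*}$, the map $G$ is $C$-Lipschitz and every $G(\cdot;\xi)$ is $Ck$-Lipschitz.
\item[(d)] For every algorithm using at most $cT^*$ rounds, some instance has $\E\|\nabla\Phi(\hat x)\|>\epsilon$ at the output $\hat x$. For outputs in $\X$, the same holds for $\mathcal G$.
\end{itemize}
\end{theorem}

\begin{remark}
These instances have $\sigma_H^2=O(\ell\tau)$. Taking $k\ge\sqrt{\ell\tau}/\epsilon$ matches the whole bound \eqref{eq:T1} whenever $\Omega_H\le\ell\Delta/\epsilon^2$. Smaller $k$ matches the leading term of Theorem \ref{th:2}. The primal variance is smaller than $\ell\tau$ by a factor of order $\deff$, so embedding a minimization lower bound would not give these rates.

For the usual Euclidean class, take $H=\mu I$, $\ell=\kappa\mu$, $\Sigma=\sigma^2I/d$ and $d\ge\kappa+C\log(2+T^*)$. The instances are $O(\ell)$-smooth and have variance $O(\sigma^2)$. Hence the $\Omega(\kappa\epsilon^{-4})$ bound holds for all randomized algorithms on compact domains.
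\end{remark}

\section{Conclusions}
The leading cost of dual noise in Problem \eqref{eq:prob} is its variance in the inverse dual curvature. An adaptive matrix attains this cost without knowing the curvature, and knowing it does not improve the order of the leading term. We have not determined the optimal lower-order terms or the optimal variance-reduced rate for a moving metric. The results are theoretical, and we report no experiments.

\appendix
\section{Appendix}
Four lemmas are shared by the two algorithms. The first concerns the saddle point $u(x)$.

\begin{lemma}\label{lem:saddle}
Under Assumptions \ref{as:1} and \ref{as:2}, for all $x,x'\in\R^{d_1}$ and $z\in\Z$:
\begin{itemize}
\item[(a)] $\ip{G(z)-2\ell(x,0)}{z-u(x)}\ge\frac12\|z-u(x)\|_{x^*}^2$;
\item[(b)] $\|x^*-x'^*\|\le2\|x-x'\|$ and $\|u(x)-u(x')\|^2_{x^*}\le4\ell\|x-x'\|^2$;
\item[(c)] $\|(x_1,y_1)-u(x_1)\|^2_{x_1^*}\le5\Delta$.
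\end{itemize}
\end{lemma}
\begin{proof}
Let $\tilde f(x,y)=f(x,y)+\ell\|x\|^2$. For $z=(v,y)$ and $z'=(v',y')$ in $\Z$, strong convexity and strong concavity give
\[
\ip{G(z)}{z-z'}\ge\tilde f(v,y')-\tilde f(v',y)+\tfrac12\|z-z'\|_v^2 .
\]
Adding the inequality with $z$ and $z'$ exchanged yields
\begin{equation}\label{eq:mono}
\ip{G(z)-G(z')}{z-z'}\ge\tfrac12\|z-z'\|_v^2+\tfrac12\|z-z'\|_{v'}^2 .
\end{equation}
The saddle point satisfies $\ip{G(u(x))-2\ell(x,0)}{z-u(x)}\ge0$. Together with \eqref{eq:mono}, this proves (a).

Take $z=u(x)$ and $z'=u(x')$. The two optimality conditions bound the left side of \eqref{eq:mono} by
\[
2\ell\|x-x'\|\,\|x^*-x'^*\|\le2\ell\|x-x'\|^2+\tfrac\ell2\|x^*-x'^*\|^2 .
\]
Each term on the right side of \eqref{eq:mono} is at least $\frac\ell2\|x^*-x'^*\|^2$. Both claims in (b) follow.

For (c), write $u(x_1)=(x_1^*,y')$. First, $\ell\|x_1-x_1^*\|^2\le F(x_1)-F^*$. If $\bar x=x_1^*$, strong concavity gives $\|y_1-y'\|^2_{H(x_1^*)}\le2(F(\bar x)-f(\bar x,y_1))$, which suffices. If $M=0$, note that $f(x_1,y')\ge\Phi(x_1)\ge F^*$. Comparing both $y_1$ and $y'$ with $y^*(x_1)$ gives
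\[
\|y_1-y'\|_H^2\le4\big(F(x_1)-f(x_1,y_1)\big)+4\big(F(x_1)-F^*\big)=4\Delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:det}
Let $B\succ0$, $\Gamma=\sqrt{1+4\eta\|m\|_B^2}$, $w=2Bm/(1+\Gamma)$, $q=\ip wm$ and $S=B-\eta ww^\top$. Then $S\succ0$ and $Sm=w$. For every vector $n$, the matrix
\[
S'=B+\eta(1+2\eta q)nn^\top-\eta(w-n)(w-n)^\top
\]
is positive definite and satisfies $\log\det S'-\log\det S\ge2\eta\ip nm-\eta^2\ip nm^2$.
\end{lemma}
\begin{proof}
We have $\eta w^\top B^{-1}w=(\Gamma-1)/(\Gamma+1)<1$, so $S\succ0$. Also $Sm=(1-\frac{\Gamma-1}{\Gamma+1})Bm=w$. Hence $q=\|m\|_S^2\ge0$, and
\begin{align*}
S'&=S+\eta(nw^\top+wn^\top)+2\eta^2q\,nn^\top\\
&=(I+\eta nm^\top)S(I+\eta mn^\top)+\eta^2q\,nn^\top\succeq0 .
\end{align*}
Put $a=\eta\ip nm$ and $k=\|n\|^2_{S^{-1}}$. The determinant formula for a rank-two update gives
\[
\frac{\det S'}{\det S}=\det\begin{pmatrix}1+a+2\eta^2qk&\eta q(1+2a)\\ \eta k&1+a\end{pmatrix}
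=(1+a)^2+\eta^2qk\ge1+2a+2a^2>0,
\]
where $\eta^2qk\ge a^2$ by Cauchy--Schwarz. Thus $S'\succ0$. For $a\ge0$, the logarithm of $1+2a+2a^2$ is at least $2\log(1+a)\ge2a-a^2$. For $a\le0$, use $1+2a+2a^2\ge\exp(2a)$.
\end{proof}

The next lemma is the core of the analysis. It is deterministic, so its comparators and metrics may depend on the entire run.

\begin{lemma}\label{lem:track}
Let $0<\alpha\le1$, $0\le\theta\le\alpha/4$ and $\eta>0$. Run \eqref{eq:z}--\eqref{eq:B} on arbitrary $\bar g_t,n_t$, starting from $a_1\in\Z$, $p_1=0$ and $B_1^i=\frac\mu{K\alpha}I$. Then $B_t^i\succ\eta p_t^i(p_t^i)^\top$ for all $t$ and all dual blocks $i$.

Let $u_1,\dots,u_{T+1}\in\Z$ be arbitrary. Let $H_1,\dots,H_{T+1}\succeq\mu I$ be any block-diagonal matrices with
\[
\exp(-\theta)H_t\preceq H_{t+1}\preceq\exp(\theta)H_t,\qquad \|n_t^i\|^2_{(H_t^i)^{-1}}\le\frac1{K\eta}\quad(i\ge1).
\]
Write $\|\cdot\|_t$ for the norm of $\operatorname{diag}(\ell I,H_t)$, and put $r_t=z_t-u_t$. Then
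\begin{align}
\sum_{t=1}^T\ip{\bar g_t+n_t}{r_t}\le{}&\sum_{t=1}^T\Big[\frac{\|r_t\|_t^2}8-\frac{\|m_t\|_t^2}{256}+K\alpha\|n_t\|_{t,*}^2+\frac{\|u_{t+1}-u_t\|_t^2}{8\alpha^2}\Big]\nonumber\\
&+\frac{\|a_1-u_1\|_1^2}{32\alpha}+\frac{\log\det(H_1/\mu)+2\theta dT}{2\eta}.\label{eq:track}
\end{align}
\end{lemma}
\begin{proof}
Fix a dual block and drop its index. Let $B'=B_t+\eta(1+2\eta\ip{w_t}{m_t})n_tn_t^\top$. If $B_t\succ0$, Lemma \ref{lem:det} gives $S'=B'-\eta s_ts_t^\top\succ0$. Since $\exp(-\theta)\ge1-\alpha$,
\begin{equation}\label{eq:pd}
B_{t+1}-\eta p_{t+1}p_{t+1}^\top
=\exp(-\theta)S'+\eta(1-\alpha)\big(\exp(-\theta)-1+\alpha\big)s_ts_t^\top\succeq\exp(-\theta)S'.
\end{equation}
The first claim follows by induction. The minimizer in \eqref{eq:z} exists because $\Y$ is compact and $\psi_t$ is quadratic in block $0$.

\emph{The Lyapunov function.} Let $P_t=K\alpha\operatorname{diag}(\ell I,H_t)^{-1}$. With $S^i=B^i-\eta w^i(w^i)^\top\succ0$, define
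\[
W_t(B,w)=\frac12\|w^0\|^2_{P_t^0}+\frac1{2\eta}\sum_{i\ge1}\Big[\tr(P_t^iB^i-I)-\log\det(P_t^iS^i)\Big].
\]
Since $\det S^i=(1-\eta\|w^i\|^2_{(B^i)^{-1}})\det B^i$, the function $W_t$ is convex in $w$. Its gradient in a dual block is $(S^i)^{-1}w^i$. By Lemma \ref{lem:det}, $\nabla_wW_t(B_t,w_t)=m_t$. The inequality $\lambda-1-\log\lambda\ge0$, applied to the eigenvalues of $P_t^iS^i$, gives $W_t(B,w)\ge\frac{K\alpha}2\|w\|^2_{t,*}$. Put $e_t=u_t-a_t$. As $K\ge16$,
\[
V_t=W_t(B_t,p_t)-\ip{p_t}{e_t}+\frac{\|e_t\|_t^2}{32\alpha}\ \ge\ 0 .
\]
We pass from $V_t$ to $V_{t+1}$ in three steps. Drop the subscript $t$ from vectors and norms, and put $\delta=(u_{t+1}-u_t)/\alpha$. Note that $m=e+r$.

\emph{Step 1: replace $p$ by $w$.} By convexity of $W_t$, the change is at most $\ip{w-p}{m-e}=\ip{w-p}{r}$. The optimality condition of \eqref{eq:z} gives $\ip{\bar g-p+w}{r}\le0$. So the change is at most $-\ip{\bar g}{r}$.

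\emph{Step 2: replace $(B_t,w)$ by $(B',s)$.} The linear term changes by $\ip ne$. By Lemma \ref{lem:det}, and by expanding the square in block $0$, the total change is at most
\[
-\ip nr+\frac{K\alpha}2\|n\|_*^2+\sum_{i\ge1}\Big[\frac\eta2\ip{n^i}{m^i}^2+K\alpha\eta\ip{w^i}{m^i}\|n^i\|^2_{(H_t^i)^{-1}}\Big].
\]
We have $\ip{w^i}{m^i}\ge0$ in every block. The bound on $n^i$ therefore makes the sum at most $\frac1{2K}\|m\|^2+\alpha\ip wm$. Since $w=s+n$,
\[
\alpha\ip wm\le\alpha\|s\|_*\|m\|+\frac{K\alpha}2\|n\|_*^2+\frac1{2K}\|m\|^2 .
\]
Thus Step 2 contributes at most $-\ip nr+K\alpha\|n\|_*^2+\frac1K\|m\|^2+\alpha\|s\|_*\|m\|$.

\emph{Step 3: pass to time $t+1$.} In each dual block, $P_{t+1}\preceq\exp(\theta)P_t$ gives
\[
\tr(P_{t+1}B_{t+1})\le\tr(P_tB')-\eta\alpha\|s\|^2_{P_t}.
\]
By \eqref{eq:pd} and $P_{t+1}\succeq\exp(-\theta)P_t$, the sum of the log-determinants decreases by at most $2\theta d$. In block $0$, use $(1-\alpha)^2\le1-\alpha$. Together,
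\[
W_{t+1}(B_{t+1},p_{t+1})-W_t(B',s)\le-\frac{K\alpha^2}2\|s\|_*^2+\frac{\theta d}\eta .
\]
Next, $e_{t+1}=e-\alpha m+\alpha\delta=(1-\alpha)e+\alpha(\delta-r)$. By the first expression, the linear term changes by at most $\alpha\|s\|_*(\|e\|+\|m\|+\|\delta\|)$. The second expression, convexity and $\exp(\theta)\le1+\alpha/2$ give
\[
\|e_{t+1}\|^2_{t+1}\le(1-\alpha/2)\|e\|^2+3\alpha\big(\|r\|^2+\|\delta\|^2\big).
\]
So the quadratic term changes by at most $-\frac1{64}\|e\|^2+\frac3{32}(\|r\|^2+\|\delta\|^2)$.

\emph{Combining the steps.} Maximizing over $\|s\|_*$ and using $\|m\|\le\|e\|+\|r\|$, we get
\[
\alpha\|s\|_*\big(\|e\|+2\|m\|+\|\delta\|\big)-\frac{K\alpha^2}2\|s\|_*^2+\frac{\|m\|^2}K
\le\frac9K\big(\|e\|^2+\|r\|^2+\|\delta\|^2\big).
\]
Since $9/K\le1/128$ and $\|e\|^2\ge\frac12\|m\|^2-\|r\|^2$, it follows that
\[
V_{t+1}-V_t\le-\ip{\bar g+n}{r}+K\alpha\|n\|_*^2+\frac{\|r\|^2+\|\delta\|^2}8-\frac{\|m\|^2}{256}+\frac{\theta d}\eta .
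\]
Finally, $P_1^iB_1^i=\mu(H_1^i)^{-1}\preceq I$, so $W_1(B_1,0)\le\frac1{2\eta}\log\det(H_1/\mu)$. Summing over $t$ and using $V_{T+1}\ge0$ proves \eqref{eq:track}.
\end{proof}

From now on, $u_t=u(x_t)$ and $H_t=H(x_t^*)$. These, as well as $z_t$ and $a_{t+1}$, are determined before $\xi_t$ is drawn. Define
\[
R=\sum_{t=1}^T\E\|r_t\|_t^2,\qquad U=\sum_{t=1}^T\E\|u_{t+1}-u_t\|_t^2,\qquad D=\|z_0-u_1\|_1^2 .
\]
These are finite. Indeed, the centers take bounded steps, $\Y$ is compact, and $\hat x_t$ has a finite second moment by induction.

\begin{lemma}\label{lem:outer}
For either algorithm, suppose that $R\le U/\alpha^2+C\mathcal E$, where $\mathcal E\ge0$. Then
\[
R\le C(\mathcal E+\Delta/\alpha).
\]
If also $\ell(\mathcal E+\Delta/\alpha)\le CT\epsilon^2$, then $\E\|\nabla\Phi(x_\zeta)\|\le C\rho\epsilon$.
\end{lemma}
\begin{proof}
Put $Q_t=A_t^{-1}/\max\{1,\|v_t\|/\epsilon\}\preceq I$ and $\nu_t=v_t^\top Q_tv_t$. Then
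\[
\|x_{t+1}-x_t\|^2\le\gamma^2\nu_t,\qquad
\|v_t-\nabla\Phi(x_t)\|^2=4\ell^2\|\hat x_t-x_t^*\|^2\le4\ell\|r_t\|_t^2 .
\]
Use $x_t^*$ as a candidate in the definition of $\Phi(x_{t+1})$. As $\ell\gamma\le1/4$,
\[
\Phi(x_{t+1})-\Phi(x_t)\le-\gamma\ip{\nabla\Phi(x_t)}{Q_tv_t}+\ell\gamma^2\nu_t\le-\frac\gamma4\nu_t+2\gamma\ell\|r_t\|_t^2 .
\]
Hence $N=\sum_t\E\nu_t\le32\ell\Delta/\alpha+8\ell R$. Lemma \ref{lem:saddle}(b) gives
\[
U\le4\ell\gamma^2N\le2\alpha\Delta+\alpha^2R/2,
\]
which proves the first claim.

Under the second hypothesis, $N+\ell R\le CT\epsilon^2$. If $\|v_t\|>\epsilon$, then $\nu_t\ge\epsilon\|v_t\|/\rho$. Therefore
\[
\|\nabla\Phi(x_t)\|\le\epsilon+\rho\nu_t/\epsilon+2\sqrt\ell\,\|r_t\|_t .
\]
Average over $t$ and apply Jensen's inequality.
\end{proof}

\subsection{Convergence Analysis of the CurvGDA Algorithm}

\begin{lemma}\label{lem:n}
Put $\varkappa^2=\kappa_H^2+d\Lambda M^2/\ell$. In the setting of Theorem \ref{th:1}, the hypotheses of Lemma \ref{lem:track} hold, and
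\[
\sum_{t=1}^T\E\|n_t\|^2_{t,*}\le27\sigma_H^2T/\ell+54\varkappa^2(R+U+D).
\]
\end{lemma}
\begin{proof}
We have $\|x_{t+1}-x_t\|\le\gamma\epsilon$. By Lemma \ref{lem:saddle}(b),
\[
M\|x_{t+1}^*-x_t^*\|\le2M\gamma\epsilon=\theta\le\alpha/4 .
\]
Assumption \ref{as:2} and \eqref{eq:Lambda} now give the hypotheses of Lemma \ref{lem:track}. In particular, squared norms at consecutive times differ by a factor of at most $2$.

Set $u_0=u_1$ and $H_0=H_1$, so that $\|r_0\|_0^2=D$. Write $\Xi_t=\Xi(z_t;\xi_t)$ and condition on the past. If $M\|r_t^0\|\le1$, Assumptions \ref{as:2} and \ref{as:3} bound the mean of $\|\Xi_t\|^2_{t,*}$ by $3\sigma_H^2/\ell$. Otherwise, \eqref{eq:Lambda} and Jensen's inequality bound it by $\sigma_H^2/\ell+d\Lambda$. Thus
\[
\E\|\Xi_t\|^2_{t,*}\le3\sigma_H^2/\ell+(d\Lambda M^2/\ell)\,\E\|r_t\|_t^2\qquad(t\ge0).
\]
Since $n_t=\Xi_t-\Xi_{t-1}+G(z_t)-G(z_{t-1})$,
\begin{align*}
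\|n_t\|^2_{t,*}&\le3\|\Xi_t\|^2_{t,*}+6\|\Xi_{t-1}\|^2_{t-1,*}+6\kappa_H^2\|z_t-z_{t-1}\|^2_{t-1},\\
\|z_t-z_{t-1}\|^2_{t-1}&\le6\|r_t\|_t^2+3\|r_{t-1}\|^2_{t-1}+3\|u_t-u_{t-1}\|^2_{t-1}.
\end{align*}
Summing these bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
Here $\bar g_t+n_t=G(z_t;\xi_t)-2\ell(x_t,0)$. By Lemma \ref{lem:saddle}(a), the left side of \eqref{eq:track} has expectation at least $R/2$. Since $M\epsilon\le\ell$, we have $\alpha\varkappa^2\le2^{-20}$, and so $54K\alpha\varkappa^2\le1/8$. Lemma \ref{lem:n} gives
\[
\frac R2\le\frac R8+\frac{R+U+D}8+\frac{27K\alpha\sigma_H^2T}\ell+\frac U{8\alpha^2}+\frac D{32\alpha}+K\Lambda\Big(\frac{\Omega_H}2+\theta dT\Big).
\]
Therefore
\begin{equation}\label{eq:R1}
R\le\frac U{\alpha^2}+C\mathcal E,\qquad
\mathcal E=\frac D\alpha+\Lambda\Omega_H+\Big(\frac{\alpha\sigma_H^2}\ell+\theta d\Lambda\Big)T .
\end{equation}
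The parameters satisfy $\alpha\sigma_H^2\le\epsilon^2$ and $\ell\theta d\Lambda\le\epsilon^2$. Also $D\le5\Delta$ by Lemma \ref{lem:saddle}(c). The choice of $T$ then gives $\ell(\mathcal E+\Delta/\alpha)\le CT\epsilon^2$, and Lemma \ref{lem:outer} applies.
\end{proof}

\subsection{Convergence Analysis of the VR-CurvGDA Algorithm}
The metric is now constant. We write $\|\cdot\|_1$ and $\|\cdot\|_{1,*}$ for its two norms.

\begin{lemma}\label{lem:storm}
Let $Z_t=\E\|b_t-G(a_t)\|^2_{1,*}$. In the setting of Theorem \ref{th:2},
\[
\sum_{t=1}^TZ_t\le\frac{2\sigma_H^2}\ell\big(\beta T+\log(3/\beta)\big)+\frac2K\sum_{t=1}^T\E\|m_t\|_1^2 .
\]
\end{lemma}
\begin{proof}
The new error equals $(1-\beta_t)(b_t-G(a_t))$ plus the conditionally centered vector
\[
\beta_t\Xi(a_{t+1};\xi_t)+(1-\beta_t)\big(\Xi(a_{t+1};\xi_t)-\Xi(a_t;\xi_t)\big).
\]
Consequently,
\[
Z_{t+1}\le(1-\beta_t)^2Z_t+2\beta_t^2\sigma_H^2/\ell+2\kappa_H^2\alpha^2\E\|m_t\|_1^2 .
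\]
Set $\beta_0=1$. The definition of $\beta_t$ gives $(1-\beta_t)\beta_{t-1}\le\beta_t$, and hence $(1-\beta_t)^2\beta_{t-1}+\beta_t^2\le\beta_t$. By induction, $Z_t\le2\beta_{t-1}\sigma_H^2/\ell+Y_t$, where
\[
Y_1=0,\qquad Y_{t+1}=(1-\beta)Y_t+2\kappa_H^2\alpha^2\E\|m_t\|_1^2 .
\]
Sum over $t$, using $\sum_{t\le T}\beta_{t-1}\le\beta T+\log(3/\beta)$ and $\beta=K\kappa_H^2\alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Lemma \ref{lem:track} applies with $\theta=0$, because both gradients in $n_t$ use the same sample. The conditional mean of $\bar g_t+n_t$ is $G(z_t)-2\ell(x_t,0)+b_t-G(a_t)$. By Lemma \ref{lem:saddle}(a) and Young's inequality, the left side of \eqref{eq:track} has expectation at least $\frac38R-2\sum_tZ_t$. Moreover, $\E\|n_t\|^2_{1,*}\le\kappa_H^2\E\|m_t\|_1^2$.

After inserting Lemma \ref{lem:storm}, the total coefficient of $\sum_t\E\|m_t\|_1^2$ is
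\[
\frac4K+K\alpha\kappa_H^2-\frac1{256}\le0 .
\]
We obtain
\begin{equation}\label{eq:R2}
R\le\frac U{\alpha^2}+C\mathcal E,\qquad
\mathcal E=\frac D\alpha+\Lambda\Omega_H+\frac{\sigma_H^2}\ell\big(\beta T+\log(3/\beta)\big).
\end{equation}
Since $\beta\sigma_H^2\le\epsilon^2$ and $D\le5\Delta$, the choice of $T$ and Lemma \ref{lem:outer} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gm}]
Let $y=y^*(x)$ and $y'=y^*(x')$. Optimality and strong concavity give
\[
\|y-y'\|^2_{H(x)}\le\ip{\nabla_yf(x,y')-\nabla_yf(x',y')}{y-y'},
\]
so $\|y-y'\|_{H(x)}\le\kappa_H\sqrt\ell\,\|x-x'\|$. Hence $\nabla F(x)=\nabla_xf(x,y^*(x))$ is $4\ell\kappa_H^2$-Lipschitz, and $\mathcal G$ is $6\ell\kappa_H^2$-Lipschitz. The vector $\nabla\Phi(x)-\nabla F(x^*)$ is normal to $\X$ at $x^*$. Nonexpansiveness of $\Pi_\X$ therefore gives $\|\mathcal G(x^*)\|\le\|\nabla\Phi(x)\|$.

Restart the algorithm from $z_0=a_1=z_\zeta$ with center $x_\zeta$ and $\gamma=\theta=0$. Choose $\alpha$ and $\beta$ for the accuracy $\epsilon'=\epsilon/\kappa_H^2$. The proofs of \eqref{eq:R1} and \eqref{eq:R2} apply with $U=0$, and the first run gives $\E D\le C\epsilon^2/\ell$. Take
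\[
T'=\Big\lceil\kappa_H^4\Big(\frac1\alpha+\frac{\ell\Lambda\Omega_H+\sigma_H^2\log(3/\beta)}{\epsilon^2}\Big)\Big\rceil=\tilde O(\epsilon^{-2}),
\]
omitting the logarithmic term for Algorithm \ref{alg:1}. Then $\ell R/T'\le C\epsilon'^2$. The primal part $\hat x$ of a uniformly chosen iterate satisfies $\ell\,\E\|\hat x-x_\zeta^*\|\le C\epsilon'$. Thus $\E\|\mathcal G(\hat x)\|\le C\rho\epsilon$.
\end{proof}

\subsection{Lower Complexity Bounds}
We build a normalized instance and then rescale it. Let $\pi_1,\dots,\pi_d$ be the eigenvalues of $H^{-1/2}\Sigma H^{-1/2}/\tau$. They sum to $1$, and the largest is $1/\deff$. Fix an integer $J\ge1$, a real $q\ge1$ and $\lambda\in(0,1]$.

For $j\le J$, let $h_j\in\R^d$ have coordinates $\pm\sqrt{\pi_i}$ with independent uniform signs. These hidden unit vectors index the instances. Given them, a sample is $\xi=(\xi_1,\dots,\xi_J)$, with independent coordinates $\xi_{j,i}=\pm\sqrt{q\pi_i}$ of mean $h_{j,i}$. Thus $\|\xi_j\|^2=q$.

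Let $\X$ be the product of $J$ unit balls of $\R^d$, and let $\Y$ be the ball of radius $2$. The initial point is the origin. In this subsection $x_j$ denotes the $j$th block of $x$. Put
\[
o_j=\ip{x_j}{h_j},\qquad Q_j=\sum_{i<j}(0.9-o_i)_+^2+(o_j-0.7)_+^2,\qquad \omega_j=(1-100Q_j)_+^2,
\]
and define
\begin{equation}\label{eq:hard}
f(x,y;\xi)=-410\lambda\sum_j(o_j-\tfrac12)_+^2
+\sum_j\Big[\omega_j\ip{y}{\lambda\xi_j-x_j}-\frac{\omega_j^2}2\big(\lambda^2+\|x_j\|^2\big)\Big]-\frac{\|y\|^2}2 .
\end{equation}

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_0\ge1$ such that the following hold with $\ell=C_0$.
\begin{itemize}
\item[(a)] The gradients $\nabla f$ and $\nabla F$ are $C_0$-Lipschitz, and each $\nabla f(\cdot;\xi)$ is $C_0(1+\lambda\sqrt q)$-Lipschitz.
\item[(b)] We have $\Sigma_y\preceq\lambda^2q\operatorname{diag}(\pi)$, $\tr\Sigma_x\le6400\lambda^2q/\deff$ and $\|\nabla_yf(z;\xi)\|\le\lambda\sqrt q+3$.
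\item[(c)] The initial gap is at most $105\lambda J$.
\item[(d)] If $o_J(\Pi_\X x)\le\frac12$, then $\|\nabla\Phi(x)\|\ge\lambda/40$. If also $x\in\X$, then $\|\mathcal G(x)\|\ge\lambda/40$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\omega_j>0$, then $o_j<0.8$ and $o_i>0.8$ for all $i<j$. So at most one $\omega_j$ is nonzero at any point. The maximizer $\sum_j\omega_j(\lambda h_j-x_j)$ lies in $\Y$, and
\begin{equation}\label{eq:hardF}
F(x)=-\lambda\Big[410\sum_j(o_j-\tfrac12)_+^2+\sum_j\omega_j^2o_j\Big].
\end{equation}
The gradient of $Q_j$ is $2$-Lipschitz and has norm $2\sqrt{Q_j}$. Hence $\nabla\omega_j$ has norm at most $40$, is $1200$-Lipschitz, and vanishes wherever $\omega_j=0$. Each bracket in \eqref{eq:hard} therefore has a $C(1+\lambda\|\xi_j\|)$-Lipschitz gradient on $\Z$, and this gradient vanishes wherever $\omega_j=0$. When two points are compared, at most two brackets contribute. The first sum is separable and has a $C$-Lipschitz gradient. The same argument applies to $f$, with $h_j$ in place of $\xi_j$, and to \eqref{eq:hardF}. This proves (a).

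The random part of \eqref{eq:hard} is $\lambda\omega_j\ip y{\xi_j-h_j}$ for the active index $j$, and $\operatorname{Cov}(\xi_j)\preceq q\operatorname{diag}(\pi)$. With $\|\nabla\omega_j\|\le40$ and $\|y\|\le2$, this gives (b). For (c), note that $F(0)=0$, $F\ge-104\lambda J$ and $F(0)-f(0,0)=\lambda^2/2$.

For (d), let $N_\X$ denote the normal cone. We first show that
\begin{equation}\label{eq:slope}
\operatorname{dist}\big(0,\nabla F(x)+N_\X(x)\big)\ge\lambda/20\qquad\text{if }x\in\X\text{ and }o_J\le0.9 .
\end{equation}
The direction $h_i-x_i$ in block $i$ is feasible and has norm at most $2$. Among the overlaps it changes only $o_i$, at rate $1-o_i$. It suffices to find $i$ with $o_i\le0.9$ such that the bracket in \eqref{eq:hardF} has partial derivative at least $1$ in $o_i$.

If some $o_i$ lies in $[0.6,0.9]$, this derivative is at least $82-81=1$, because the second sum has gradient norm at most $81$. Otherwise, let $i$ be the first index with $o_i<0.6$. All earlier overlaps exceed $0.9$. Near $x$ we then have $\omega_i=1$ and all other weights zero, so the derivative is again at least $1$. This proves \eqref{eq:slope}.

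Now suppose that $o_J(\Pi_\X x)\le\frac12$. If $\|x-x^*\|>0.4$, then $\|\nabla\Phi(x)\|>0.8$. Otherwise $\|\Pi_\X x-x^*\|\le0.4$, so \eqref{eq:slope} applies at $x^*$, where $\nabla\Phi(x)\in\nabla F(x^*)+N_\X(x^*)$. For the gradient mapping, use $x^+=x-\mathcal G(x)/\ell$ in place of $x^*$. The set $\nabla F(x^+)+N_\X(x^+)$ contains $\mathcal G(x)+\nabla F(x^+)-\nabla F(x)$, whose norm is at most $2\|\mathcal G(x)\|$.
\end{proof}

\begin{lemma}\label{lem:info}
Suppose that $T\le Jq/512$ and $(3T+1)J\exp(-\deff/32)\le1/4$. For every algorithm using $T$ rounds, the output satisfies $o_J(\Pi_\X\hat x)\le\frac12$ with probability at least $\frac12$. The probability includes the hidden signs.
\end{lemma}
\begin{proof}
For each $j$, let $\xi_j^{(1)},\xi_j^{(2)},\dots$ be conditionally independent copies of $\xi_j$. Define
\[
\bar h_j^{(s)}=\E\big[h_j\mid\xi_j^{(1)},\dots,\xi_j^{(s)}\big],\qquad N_j=\min\{s:\|\bar h_j^{(s)}\|>1/4\}.
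\]
An observed sign agrees with the hidden sign with probability $(1+q^{-1/2})/2$. Their mutual information is at most $1/q$, so $s$ observations carry at most $s/q$ nats about that sign. Pinsker's inequality, applied to each coordinate, gives $\E\|\bar h_j^{(s)}\|^2\le2s/q$. Doob's maximal inequality then gives $\Pr(N_j\le q/256)\le1/8$. By Markov's inequality, with probability at least $3/4$ more than half of the $N_j$ exceed $q/256$. In that event $\sum_jN_j>T$.

Consider an auxiliary run divided into stages, where stage $j$ lasts $N_j$ rounds. In round $s$ of stage $j$, the sample has $j$th component $\xi_j^{(s)}$ and fresh other components. The oracle differentiates \eqref{eq:hard} with $o_j,\dots,o_J$ replaced by $0$. Its answer depends only on the query, on $h_1,\dots,h_{j-1}$, and on the first $j$ sample components. Treat the projected output as a query in round $T+1$.

Call a query in stage $j$ \emph{bad} if $o_i>\frac12$ for some $i\ge j$. At a query that is not bad, the auxiliary answer is the true gradient. Indeed, the terms $(o_i-\frac12)_+^2$ with $i\ge j$ have zero gradient, $\omega_i$ vanishes nearby for $i>j$, and $\omega_j$ is locally independent of $o_j$.

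Condition on the algorithm's seed, on $h_1,\dots,h_{j-1}$ and all their samples, and on $\xi_j^{(1)},\dots,\xi_j^{(s-1)}$. These data determine whether and when round $s$ of stage $j$ occurs, and what its queries are. When it occurs, each $h_i$ with $i\ge j$ has conditionally independent coordinates and a conditional mean of norm at most $1/4$. Since $\|x_i\|\le1$ and $\max_l\pi_l=1/\deff$, Hoeffding's inequality bounds the probability that $o_i>\frac12$ by $\exp(-\deff/32)$. By a union bound, a bad query occurs by round $T+1$ with probability at most $1/4$.

Given the hidden signs, the samples of the auxiliary run are independent and have the correct law, because each round selects an unused copy based only on the past. We may thus use the same samples in the true run, continuing with fresh ones if stage $J$ ends. With probability at least $1/2$, we have $\sum_jN_j>T$ and no query is bad. On this event the two runs agree and $o_J(\Pi_\X\hat x)\le\frac12$.
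\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Choose an orthogonal matrix $O$ with $OH^{-1/2}\Sigma H^{-1/2}O^\top=\tau\operatorname{diag}(\pi)$. Set
\[
q=\frac{\ell\tau}{160^2C_0\epsilon^2},\qquad \lambda=\min\Big\{1,\frac k{\sqrt q}\Big\},\qquad
V=\frac\tau{\lambda^2q},\qquad J=\Big\lfloor\frac\Delta{105\lambda V}\Big\rfloor .
\]
The condition on $\epsilon$ gives $q\ge1$ and $\lambda q\ge\sqrt q\ge105\tau/\Delta$. Hence $J\ge1$, and $Jq$ is within absolute constant factors of $T^*$. On the correspondingly transformed domains, use the instances
\[
\tilde f(x,y;\xi)=V f\Big(\sqrt{\frac{\ell}{C_0V}}\;x,\ V^{-1/2}OH^{1/2}y;\ \xi\Big).
\]
They are $\ell$-weakly convex in $x$, have dual Hessian $-H$, and have initial gap at most $105\lambda JV\le\Delta$. Since $V\lambda^2q=\tau$ and $\lambda\sqrt q\ge1$, Lemma \ref{lem:hard}(b) gives
\[
\Sigma_y\preceq\Sigma,\qquad \tr\Sigma_x\le C\ell\tau/\deff,\qquad \Lambda\le4V(\lambda\sqrt q+3)^2\le64\tau .
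\]
The rescaling preserves Lipschitz constants from $\|\cdot\|_x$ to $\|\cdot\|_{x,*}$. They are at most $C_0+2$ for $G$, and at most $C_0(1+k)+2$ for each sample. This proves (a)--(c).

For $T\le cT^*$, the condition on $\deff$ gives the hypotheses of Lemma \ref{lem:info}. Both stationarity measures are multiplied by $\sqrt{\ell V/C_0}$ under the rescaling. By Lemmas \ref{lem:hard}(d) and \ref{lem:info}, each has expectation at least
\[
\frac12\cdot\frac\lambda{40}\sqrt{\frac{\ell V}{C_0}}=2\epsilon
\]
when averaged over the hidden signs. Some choice of signs attains at least this average, which proves (d).
\end{proof}

\end{document}
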